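\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{flushleft}
{\Large\bf Double Pooling Without Retesting: The Exact Value of $Ct$ Scores in One Round of qPCR Screening}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{SUMMARY}
Pooled qPCR screening usually ends with individual retests, which delay every positive diagnosis. In the semi-quantitative scheme of Nambiar et al., each sample enters two pools and receives two quantized cycle threshold ($Ct$) scores, which determine whom to retest. We ask how many tests are needed if these scores must deliver the diagnosis by themselves. For $n$ individuals and a small infection rate $p$, we prove that the answer is $(2+o(1))\rho\,n\sqrt p$. Here $\rho$ is the largest eigenvalue of the entrywise square root of the joint distribution of the two scores of an infected sample. Two random permutations and one maximum-weight matching attain this number with a vanishing error rate, and no design that uses each sample twice on average does better. A minimax version of the formula covers unequal aliquots and delayed insertion of samples. Dorfman's two rounds use $(2+o(1))n\sqrt p$ tests, so $\rho$ is the asymptotic cost of one round relative to Dorfman's method. For Gaussian $Ct$ values, we find its best value in closed form.

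\section*{INTRODUCTION}
Group testing (GT) screens a population by testing mixtures of samples. Dorfman's method~\cite{dorfman} places each sample in one pool and retests the members of positive pools. Double pooling~\cite{broder} uses two pools per sample and retests only those whose pools are both positive. Nambiar et al.~\cite{nambiar} developed a semi-quantitative GT (SQGT) version of it for qPCR. They form the pools from two random permutations of the population, quantize each $Ct$ value with thresholds corrected for dilution, and base retesting on each individual's pair of scores. They note that a nonadaptive scheme could return results sooner, but would need more tests and more complicated mixing and decoding.

Their first stage, however, may already contain the answer. At low prevalence most positive pools have a single infected member, whose load determines the scores of both of its pools up to noise. The positive pools therefore come in pairs with similar scores, and a wide range of loads makes the pairs easier to recognize. How large can the pools be before this pairing becomes ambiguous, and can any other arrangement of the same pipetting work do better?

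Earlier results do not settle these questions. Wang, Gabrys and Vardy~\cite{tropical} introduced the idea of matching $Ct$ values across pools, with deliberate delays. Their theorems concern noiseless worst-case recovery, and their designs with two pools per sample handle up to two infections. For binary tests and exact recovery with two pools per sample, the lower and upper bounds of Gebhard et al.~\cite{gebhard} have leading terms $2e^{-1}n\sqrt p$ and $2n\sqrt p$ in the sparse regime. Tan, Tan and Scarlett~\cite{tan} bound the false negative rate (FNR) of a particular binary decoder on permutation designs.

Mathematically, the closest result is the threshold for recovering a matching planted in a random graph. It was predicted by Semerjian, Sicuro and Zdeborov\'a~\cite{ssz} and proved by Ding, Wu, Xu and Yang~\cite{dwxy}. It assumes independent edge weights, as does the recent extension to hypergraphs~\cite{villani}. Its converse uses the independent edges of the random graph to join paths into cycles. Dependent weights have been studied for complete geometric graphs~\cite{kunisky}. In double pooling, the members of a pool share its score, and the graph is chosen by the designer.

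We determine the exact leading constant for every noisy quantizer and over all double-pooling designs. The main new tool is an entropy inequality that turns open alternating paths into ambiguity without closing them into cycles, and so applies to every graph. As an example, if the $Ct$ values of infected samples have a standard deviation of five cycles and the assay noise is one cycle, then one round with finely quantized values asymptotically needs $34\%$ fewer tests than Dorfman's two rounds.

\section*{ALGORITHMS AND RESULTS}
\subsection*{Basics of Double Pooling with Scores}
Each of $n$ individuals is infected independently with probability $p$. Infected individuals carry independent loads with an arbitrary distribution $\mu$. A design consists of $T$ pools, which are sets of individuals chosen before any testing. We call each membership of an individual in a pool a \emph{transfer}. A \emph{double-pooling design} is any design with at most $2n$ transfers. Its pools may have different sizes and may overlap in any way.

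Each transfer is made under a \emph{setting}, such as an aliquot volume or a delay, which the designer picks from a fixed list of $J$ options. Each pool returns a score in $\{0,1,\dots,d\}$. Given the loads, the scores are independent and obey three rules:
\begin{itemize}
\item A pool with no infected member scores $0$.
\item A pool with exactly one infected member, of load $v$ and setting $j$, scores $a\in\{1,\dots,d\}$ with probability $W_j(a\mid v)$.
\item A pool with several infected members has a nonzero score. Its distribution may depend in any way on the pool and on the unordered list of their (load, setting) pairs.
\end{itemize}
The protocol of~\cite{nambiar} has $J=1$ and $d=2$. The third rule covers additive loads as well as masking by the largest load. The only idealization about detection is that an infected pool never scores $0$.

A decoder estimates the infected set $I$ by a set $\widehat I$. Its error rate
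\[
\Err=\E|\widehat I\triangle I|/(pn)
\]
is the FNR plus the number of false positives per infection. The assay enters our results only through the $d\times d$ matrices
\[
Q_{jk}(a,b)=\int W_j(a\mid v)\,W_k(b\mid v)\,\mu(dv),\qquad R_{jk}(a,b)=\sqrt{Q_{jk}(a,b)}.
\]
Thus $Q_{jk}$ is the distribution of the two scores of an infected individual who is the only infected member of both pools. Define
\begin{equation}\label{eq:rho}
\rho=\max_{\phi\ge0,\ \|\phi\|_2=1}\ \min_{j,k}\ \phi^{\top}R_{jk}\,\phi .
\end{equation}
With one setting, $\rho$ is the largest eigenvalue of $R=R_{11}$. In general $1/d\le\rho\le1$. The lower bound follows by taking $\phi$ constant, and the upper bound holds because each $R_{jk}$ has Frobenius norm one.

\subsection*{Screening in One Round}
Fix a symmetric probability distribution $\lambda$ on pairs of settings such that $\overline R=\sum_{j,k}\lambda_{jk}R_{jk}$ has operator norm $\rho$. Supplement Section~\ref{s:upper} shows that one exists. The scheme has three steps:
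\begin{itemize}
\item First, cut two independent, uniformly permuted lists of the population into pools of size $g$, and test these $2n/g$ pools. Each individual's pair of settings is drawn independently from $\lambda$.
\item Second, for an individual $i$ with settings $(j,k)$ and scores $(a,b)$, put $q_i=Q_{jk}(a,b)$. Put $q_i=0$ if either score is $0$.
\item Third, consider the sets of individuals with $q_i>0$ in which no two share a pool. Declare infected a set that maximizes $\sum_i\log(q_i/p)$.
\end{itemize}
With one setting, the laboratory work is exactly the first stage of~\cite{nambiar}. The last step is a maximum-weight bipartite matching, which takes polynomial time.

\begin{thm}\label{t:upper}
For every $\theta\in(0,1)$ there is a constant $C=C(\theta,d)$ with the following property. If $p\le1/2$, $g\ge2$ divides $n$, and $pg^2\rho^2\le\theta$, then the scheme has
\[
\Err\le C\Big(\sqrt p\,\log\frac1p+\frac1{pn}\Big).
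\]
\end{thm}

The quantity $pg^2\rho^2$ acts as a branching number. A rival explanation of the scores follows a path of pools, exchanging infected individuals for healthy ones. Each exchange has about $pg^2$ continuations, and the need for compatible scores discounts them by $\rho^2$. Our main result is that no design escapes this obstruction.

\begin{thm}\label{t:lower}
For every $\eps\in(0,1)$ there are $c,p_0>0$, depending only on $\eps$ and the matrices $Q_{jk}$, with the following property. For all $p\le p_0$ and all $n$, every double-pooling design with
\[
T\le(2-\eps)\,\rho\,n\sqrt p
\]
has $\Err\ge c$, for every choice of settings and every decoder.
\end{thm}

The proofs are in Supplement Sections~\ref{s:upper}--\ref{s:lower}. The divisibility condition is harmless, since omitting fewer than $g$ individuals causes at most $pg$ expected errors. Hence, as $p\to0$ and $pn\to\infty$, the threshold for a vanishing error rate is
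\[
T=(2+o(1))\,\rho\,n\sqrt p .
\]
For the permutation design, the critical pool size is $g=1/(\rho\sqrt p)$.

\subsection*{The Value of Thresholds}
Dorfman's method uses $1/g+1-(1-p)^g$ tests per individual, which has minimum $(2+o(1))\sqrt p$. One round of double pooling therefore costs $\rho$ times as much.

Suppose that $J=1$. The squared eigenvalues of $R$ sum to one, so $d^{-1/2}\le\rho\le1$. Equality $\rho=1$ holds exactly when $R$ has rank one, that is, when the two scores are independent. Binary tests thus tie with Dorfman's method, and any dependence between the scores gives a strict saving.

If the score is a noiseless function of the load, then $R$ is diagonal and $\rho^2$ is the probability of the most likely score. For continuous loads, thresholds at the quantiles attain the optimum $\rho=d^{-1/2}$. The saving for $d=2$ is then $29\%$.

Noise erodes this saving quickly. If two equally likely scores disagree with probability $\alpha$, then
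\begin{equation}\label{eq:two}
\rho^2=\tfrac12+\sqrt{\alpha(1-\alpha)}.
\end{equation}

\subsection*{Case Study of Gaussian $Ct$ Values}
Let the $Ct$ values of infected samples be normal with standard deviation $\sigma$, and let each reading add independent normal noise with standard deviation $s>0$. Let the settings shift the reading by amounts that lie in an interval of length $D$. The Methods section gives the details and the proof of the following result.

\begin{cor}\label{c:gauss}
Put $S=\sqrt{2\sigma^2+s^2}$ and
\[
\rho_\infty=\frac{2\sqrt{sS}}{s+S}.
\]
Every finite choice of thresholds and shifts has $\rho\ge e^{-D/(2S)}\rho_\infty$. Without shifts, $\rho\to\rho_\infty$ along every increasing sequence of finite threshold sets with dense union.
\end{cor}

For illustration, take $\sigma=5$ and $s=1$. Splitting the positive readings at their median gives $\alpha=\arccos(25/26)/\pi$ in~\eqref{eq:two}, so $\rho\approx0.886$. Fine thresholds give $\rho_\infty\approx0.656$. In one round, thresholds beyond the two used in~\cite{nambiar} thus raise the saving from $11\%$ to $34\%$. Aliquots that vary by a factor of two, for which $D\approx1$, can lower the remaining cost by at most $7\%$.

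\section*{Discussion}
We have determined when the pair of scores produced by double pooling suffices for a diagnosis. The permutation design is asymptotically optimal for this purpose, and an efficient decoder reaches its limit. The relevant measure of an assay is $\rho$, which can be computed from paired readings of positive samples.

The savings are limits as $p\to0$. We have not run simulations, and we do not claim the same percentages at infection rates of a few percent. Our scheme misclassifies a vanishing fraction of the infections, while Dorfman's method makes no errors under the same assumptions. Losses at the limit of detection are outside the model. When delay is unimportant, double pooling with retests remains cheaper, at $(3+o(1))np^{2/3}$ tests. We leave open the critical case $pg^2\rho^2=1$ and the exact constant for three or more pools per sample.

\section*{Methods}
\subsection*{Modelling $Ct$ values}
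Pooling one infected sample with $g-1$ healthy ones adds $M\log_{10}g$ to its $Ct$ value, where $M$ is the slope of the calibration curve. Following~\cite{nambiar}, we move the thresholds by the same amount, so that $W_j$ does not depend on the pool size. In the Gaussian model, the corrected reading under setting $j$ is $V+\delta_j+\zeta$. Here $V$ is the sample's own value and $\zeta\sim N(0,s^2)$ is the noise of the pool. After centering, $V\sim N(0,\sigma^2)$ and $|\delta_j|\le D/2$. The score records which of $d$ intervals $B_1,\dots,B_d$, partitioning $\mathbb R$, contains the reading.

\subsection*{Computing the Gaussian constant}
Let $f_{jk}(x,y)$ be the joint density of the two readings. The coordinates $(x\pm y)/\sqrt2$ are independent normals with variances $S^2$ and $s^2$. Their means satisfy $m_1^2+m_2^2\le D^2/2$. If $\varphi^2$ is the $N(0,v)$ density, then $\varphi(x)\varphi(y)$ is rotation invariant, and
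\begin{equation}\label{eq:gauss}
\iint\sqrt{f_{jk}(x,y)}\,\varphi(x)\varphi(y)\,dx\,dy
=\sqrt{\frac{4sSv}{(S^2+v)(s^2+v)}}\ \exp\Big(-\frac{m_1^2}{4(S^2+v)}-\frac{m_2^2}{4(s^2+v)}\Big).
\end{equation}
Take $v=sS+DS/2$. Then $(S^2+v)(s^2+v)/v\le(s+S)^2+DS/2$, so the first factor is at least $\rho_\infty e^{-D/(4S)}$. The second is at least $e^{-D^2/(8v)}\ge e^{-D/(4S)}$. Define the unit vector $\phi(a)=(\int_{B_a}\varphi^2)^{1/2}$. The Cauchy--Schwarz inequality on each $B_a\times B_b$ bounds the left side of~\eqref{eq:gauss} by $\phi^\top R_{jk}\phi$. This proves the first claim of Corollary~\ref{c:gauss}.

Without shifts, write $f=f_{11}$. The kernel $\sqrt f$ is proportional to $\exp(-(x+y)^2/(8S^2)-(x-y)^2/(8s^2))$. Completing the square shows that $\varphi$, with $v=sS$, is an eigenfunction. Its eigenvalue is $\rho_\infty$ by~\eqref{eq:gauss}. Since $\varphi$ is positive, Schur's test shows that this is the operator norm.

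Now let $\mathsf m$ be the distribution of one reading, and let $u$ be the density of the pair with respect to $\mathsf m\otimes\mathsf m$. Let $u_B$ be its average over each rectangle $B_a\times B_b$. On $L^2(\mathsf m)$, the kernels $\sqrt u$ and $\sqrt{u_B}$ have operator norms $\rho_\infty$ and $\rho$. Consequently
\[
|\rho-\rho_\infty|^2\le\|\sqrt{u_B}-\sqrt u\|_2^2\le\|u_B-u\|_1 .
\]
The right side tends to zero by martingale convergence, which proves the second claim.

\section{Supplementary Information}
Logarithms are natural, $H$ denotes entropy, and $h$ is the binary entropy function. We write $(x)_r=x(x-1)\cdots(x-r+1)$.

\subsection{Analysis of the matching decoder}\label{s:upper}
We first construct $\lambda$. For probability vectors $\lambda$ and $\psi$, the function
\[
F(\lambda,\psi)=\sum_{j,k}\lambda_{jk}\sum_{a,b}R_{jk}(a,b)\sqrt{\psi(a)\psi(b)}
\]
is continuous, linear in $\lambda$ and concave in $\psi$. By the minimax theorem and~\eqref{eq:rho}, some $\lambda$ has $\max_\psi F(\lambda,\psi)=\rho$. Symmetrizing $\lambda$ does not change $F$, since $R_{kj}=R_{jk}^\top$. The matrix $\overline R$ is then symmetric and nonnegative, so its norm is $\max_\psi F(\lambda,\psi)=\rho$.

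We now prove Theorem~\ref{t:upper}, using square roots of likelihood ratios as in the first-moment argument of~\cite{dwxy}. View the pools as vertices and the individuals as edges. Let $M$ consist of the infected individuals who are the only infected member of both of their pools. This is a matching, and its members have $q_i>0$ almost surely. Since $g\le d/\sqrt p$,
\begin{equation}\label{eq:coll}
\E|I\setminus M|\le pn\cdot2pg\le2d\,pn\sqrt p .
\end{equation}
It remains to bound $\E|\widehat I\triangle M|$.

A \emph{chain} of order $r$ is a path with edges $e_1,f_1,\dots,f_{r-1},e_r$ and all $e_i\in M$. Put $\Lambda=\prod q_{f_i}/\prod q_{e_i}$. Fix the pools, the settings and a path. The probability that it is a chain with prescribed scores is at most $p^r$ times the product of the corresponding entries of $Q$ on the $e_i$. Multiplying by $\sqrt\Lambda$ leaves $p^r$ times one entry of $R$ for every edge. Summing over scores and averaging over the independent settings gives $p^r\mathbf1^\top\overline R^{\,2r-1}\mathbf1\le d\,p^r\rho^{2r-1}$. There are at most $2ng^{2r-2}$ paths, so
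\begin{equation}\label{eq:chain}
\E\sum_{\text{chains of order }r}\sqrt\Lambda\le2d\,pn\,\theta^{r-1}.
\end{equation}

The components of $\widehat I\triangle M$ are alternating paths and cycles. Consider a component $\mathcal C$ with $r$ edges of $M$ and $r'$ edges of $\widehat I$. Exchanging its edges in $\widehat I$ gives another admissible matching, so
\begin{equation}\label{eq:opt}
\prod_{i\in\mathcal C\cap\widehat I}(q_i/p)\ \ge\prod_{i\in\mathcal C\cap M}(q_i/p).
\end{equation}
There are three kinds of components.

\medskip\noindent\textbf{Cycles.}
A cycle has $r$ descriptions $(e_1,f_1,\dots,e_r,f_r)$ in which each $e_i\in M$ meets $f_i$ in the first list, and $f_i$ meets $e_{i+1}$ in the second, with indices modulo $r$. The expected number of sequences of distinct individuals that meet in this pattern, in distinct pools, is
\[
(n)_{2r}\bigg(\frac{(n/g)_r\,(g(g-1))^r}{(n)_{2r}}\bigg)^{2}\le g^{2r}.
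\]
The inequality follows from $(n/g-i)g\le n-2i$ and $(n/g-i)(g-1)\le n-2i-1$ for $0\le i<n/g$. By Markov's inequality and the calculation for chains, such a sequence has all $e_i\in M$ and satisfies~\eqref{eq:opt} with probability at most $p^r\tr\overline R^{\,2r}\le d\,p^r\rho^{2r}$. Cycles therefore contain at most $2d\sum_{r\ge1}\theta^r$ edges in expectation.

\medskip\noindent\textbf{Paths with $r'=r-1$.}
By~\eqref{eq:opt}, these are chains with $\Lambda\ge1/p$. By~\eqref{eq:chain}, they contain at most $\sqrt p\sum_r2r\cdot2d\,pn\,\theta^{r-1}=O(pn\sqrt p)$ edges in expectation.

\medskip\noindent\textbf{Paths with $r'\ge r$.}
Such a path ends in a positive pool not covered by $M$, so there are at most $2|I\setminus M|$ of them. Let $r_0=\lceil\log(1/p)/\log(1/\theta)\rceil$. By~\eqref{eq:coll}, those with $r\le r_0$ contain $O(r_0\,pn\sqrt p)$ edges in expectation.

If $r>r_0$, remove the end edges that belong to $\widehat I$. Since all $q_i\le1$, inequality~\eqref{eq:opt} shows that this leaves a chain with $\Lambda\ge p$. By~\eqref{eq:chain}, these paths contain at most
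\[
p^{-1/2}\sum_{r>r_0}3r\cdot2d\,pn\,\theta^{r-1}=O(r_0\,pn\sqrt p)
\]
edges in expectation, because $\theta^{r_0}\le p$. Adding the three contributions to~\eqref{eq:coll} proves Theorem~\ref{t:upper}.\qed

\subsection{Lower bounds for recovering a subgraph from its degrees}\label{s:graph}
The core of Theorem~\ref{t:lower} is a statement about arbitrary weighted graphs. Let $G$ be a loopless multigraph on $N$ vertices with edge weights $q_e\in(0,1]$. Make each edge \emph{active} independently with probability $pq_e$. Let $\xi$ be the indicator vector of the active edges, and let $Z=Z(\xi)$ list the number of active edges at each vertex.

\begin{prop}\label{p:graph}
For all $K\ge1$ and $\gamma>0$ there are $c,p_0>0$ such that the following holds for $p\le p_0$. Suppose that $G$ has degrees at most $\Delta=K/\sqrt p$, edge multiplicities at most $K$, and weights $q_e\in[1/K,1]$. If some numbers $\phi_x\in[1/K,1]$ satisfy
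\begin{equation}\label{eq:super}
2\sum_{e=xy}\phi_x\sqrt{pq_e}\,\phi_y\ \ge\ e^{\gamma}\sum_x\phi_x^2,
\end{equation}
then $H(\xi\mid Z)\ge cN\sqrt p$.
\end{prop}

A \emph{switch} is either a path with an odd number of edges or a cycle with an even number. Its edges are called odd and even alternately, and a path starts with an odd edge. Two parallel edges count as a cycle. A switch is \emph{present} if its odd edges are active and no other active edge touches its vertices. \emph{Flipping} a present switch deactivates its odd edges and activates its even ones.

Flipping a cycle preserves $Z$. Flipping a path lowers $Z$ by one at both ends, so it does not produce a rival explanation of the same data. The next lemma shows that paths can be used anyway, at a small price.

Fix $\eta\in[0,1/2]$. Let $w(\pi)$ be the factor by which flipping the switch $\pi$ multiplies the probability of a configuration, times $\eta^2$ if $\pi$ is a path. Write $\pi\sim\pi'$ for distinct switches that share a vertex.

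\begin{lem}\label{l:switch}
Let $\mathcal S$ be a set of switches with distinct edge sets, and let $0\le z_\pi\le\min\{1,w(\pi)/e\}$ for $\pi\in\mathcal S$. Then
\[
H(\xi\mid Z)\ \ge\ \sum_{\pi}z_\pi\P(\pi\text{ present})-\sum_{\pi\sim\pi'}z_\pi z_{\pi'}\P(\pi,\pi'\text{ present})-2\eta N,
\]
where the second sum runs over ordered pairs.
\end{lem}

\begin{proof}
The first step is a change of measure in the spirit of the planting trick (see~\cite{villani}). Let $P$ and $P_Z$ be the mass functions of $\xi$ and $Z$. With $0^0=1$, put
\[
\Xi=\sum_{\xi':\,Z(\xi')\le Z}\eta^{\|Z-Z(\xi')\|_1}\frac{P(\xi')}{P(\xi)}
=\frac{P_Z(Z)}{P(\xi)}\sum_{f\in\mathbb Z_{\ge0}^N}\eta^{\|f\|_1}\frac{P_Z(Z-f)}{P_Z(Z)}.
\]
For each $f$, the last ratio has expectation at most one. The last sum therefore has expectation at most $(1-\eta)^{-N}\le e^{2\eta N}$. Jensen's inequality gives
\[
\E\log\Xi\le H(\xi\mid Z)+2\eta N.
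\]

Now fix $\xi$. Mark each present switch $\pi\in\mathcal S$ independently with probability $z_\pi$. Let $\mathcal F$ consist of the marked switches that meet no other marked switch. Any possible value $F$ of $\mathcal F$ has probability at most $\prod_{\pi\in F}z_\pi$. Flipping all of $F$ gives a term $\prod_{\pi\in F}w(\pi)$ of $\Xi$. Different families give different terms, since the components of the set of changed edges determine $F$. Hence
\[
\Xi\ge\sum_F\P(\mathcal F=F\mid\xi)\,e^{|F|}\ge\exp\E\big[|\mathcal F|\;\big|\;\xi\big].
\]
Finally, $|\mathcal F|$ is at least the number of marked switches minus the number of ordered pairs $\pi\sim\pi'$ of marked switches. Taking expectations completes the proof.
\end{proof}

To prove Proposition~\ref{p:graph}, suppose that it fails. Then there is a sequence of graphs satisfying its hypotheses with $p\to0$ and
\begin{equation}\label{eq:contra}
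H(\xi\mid Z)=o(N\sqrt p).
\end{equation}
All asymptotic notation below refers to this sequence, and we pass to subsequences freely.

\medskip\noindent\textbf{Removing vertices of small degree.}
Put
\[
c_x=\phi_x^{-1}\sum_{e=xy}\sqrt{pq_e}\,\phi_y,\qquad \Phi=\sum_xc_x\phi_x^2 .
\]
Then $\Phi$ is the left side of~\eqref{eq:super}, $c_x\le K^2$, and $\Phi\le KN$. Repeatedly delete a vertex with $c_x<1/2$, updating these quantities. Each deletion lowers $\Phi$ by $2c_x\phi_x^2<\phi_x^2$, so $\Phi-\sum_x\phi_x^2$ never decreases. This difference is initially at least $(e^\gamma-1)N/K^2$. Thus~\eqref{eq:super} persists, and a constant fraction of the vertices survives.

Deleting edges amounts to conditioning on their states, which cannot increase $H(\xi\mid Z)$. We may therefore assume that $1/2\le c_x\le K^2$ for every $x$. Put $m=\Phi\sqrt p$, and note that $m\ge N\sqrt p/K^2$.

\medskip\noindent\textbf{Excluding short cycles.}
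If two present switches share a vertex, they share the active edge at that vertex. Their union is connected, and its active edges form a perfect matching of it. A fixed connected multigraph on $2r$ vertices has $O(N\Delta^{2r-1})$ copies in $G$, and $r$ given edges are active with probability at most $p^r$. For switches of bounded length, it follows that
\begin{equation}\label{eq:pairs}
\sum_{\pi\sim\pi'}\P(\pi,\pi'\text{ present})=O(N\sqrt p).
\end{equation}

Suppose that, for $r=1$ or $r=2$, the graph has $\Omega(N\Delta^{2r-1})$ cycles of length $2r$. Turn each into a switch, choosing its odd edges so that $w\ge1$. Each is present with probability at least $(p/K)^r(1-p)^{2r\Delta}$, and $p\Delta\to0$. Apply Lemma~\ref{l:switch} with $\eta=0$ and all $z_\pi$ equal to a small constant $z$. Together with~\eqref{eq:pairs}, it gives $H(\xi\mid Z)\ge(c_1z-c_2z^2)N\sqrt p$ for constants $c_1,c_2>0$. This contradicts~\eqref{eq:contra}.

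There are therefore $o(N\Delta)$ cycles of length two and $o(N\Delta^3)$ of length four. Let $A$ be the adjacency matrix. At most $2N(K\Delta)^2$ closed walks of length four repeat a vertex, so $\tr A^4=o(N\Delta^3)$. Also $\tr A^2\le NK\Delta$, and
\[
\tr A^3\le(\tr A^2\,\tr A^4)^{1/2},\qquad \tr A^r\le\Delta^{r-4}\tr A^4\quad(r\ge4).
\]
For every fixed $r\ge2$, the number of cycles of length $r$ is thus $o(N\Delta^{r-1})$. A fixed connected multigraph on $2r$ vertices that contains a cycle then has $o(N\Delta^{2r-1})$ copies. Consequently,
\begin{equation}\label{eq:cyclic}
\text{the pairs whose union contains a cycle contribute }o(N\sqrt p)\text{ to~\eqref{eq:pairs}}.
\end{equation}

\medskip\noindent\textbf{Finding good paths.}
We sample paths by a stationary random walk, as in the proof of the irregular Moore bound~\cite{ahl}. Start at $x$ with probability $c_x\phi_x^2/\Phi$. From $x$, cross the edge $e=xy$ with probability $\sqrt{pq_e}\,\phi_y/(c_x\phi_x)$. This walk is stationary and reversible. Write $\nu(\omega)$ for the probability that it begins with $\omega=(x_1,e_1,\dots,e_{2r-1},x_{2r})$, and define
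\[
P(\omega)=\prod_{i\text{ odd}}pq_{e_i},\qquad
\Lambda(\omega)=\frac{\prod_{i\text{ even}}q_{e_i}}{\prod_{i\text{ odd}}q_{e_i}},\qquad
\Gamma(\omega)=\sum_{i=2}^{2r-1}\log c_{x_i}.
\]
Multiplying the transition probabilities gives
\begin{equation}\label{eq:y}
y(\omega):=\frac{m\,\nu(\omega)}{P(\omega)}=\phi_{x_1}\phi_{x_{2r}}\sqrt{\Lambda(\omega)}\,e^{-\Gamma(\omega)}\le\sqrt{\Lambda(\omega)}\,e^{-\Gamma(\omega)}.
\end{equation}

Put $\delta=\gamma/5$. A \emph{segment} of a walk is a subwalk that begins and ends with odd-numbered edges. Call a walk $\pi$ with $2\ell$ vertices \emph{good} if the following hold:
\begin{enumerate}
\item[(i)] Its vertices are distinct.
\item[(ii)] $\Gamma(\pi)>\gamma\ell$, and $\Gamma(\omega)>-\delta\ell$ for every segment $\omega$.
\item[(iii)] $|\log\Lambda(\omega)|\le\delta\ell$ for every segment $\omega$, including $\pi$ itself.
\end{enumerate}
Conditions of this kind are also used to truncate the second moment in~\cite{dwxy}. We claim that, along a subsequence, there is $\beta>0$ such that $\liminf\nu(\text{good})\ge\beta$ for every sufficiently large fixed $\ell$.

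Each step lands on a prescribed vertex with probability at most $2K^2\sqrt p$. Hence (i) fails with probability $o(1)$.

For (ii), Jensen's inequality and~\eqref{eq:super} give
\[
\E\log c_{x_1}=\Phi^{-1}\sum_x\phi_x^2\,c_x\log c_x\ge\log\frac{\Phi}{\sum_x\phi_x^2}\ge\gamma .
\]
The sequences $(\log c_{x_i})_{i\ge1}$ are stationary and uniformly bounded. Along a subsequence of graphs, they converge in distribution to a stationary sequence with mean at least $\gamma$. By Birkhoff's ergodic theorem, its averages converge almost surely to a random variable $\overline f$ with the same mean. So $2\beta:=\P(\overline f>\gamma/2)$ is positive.

Almost surely, the $r$th partial sum of the limit sequence is $r\overline f+o(\ell)$, uniformly in $r\le2\ell$, as $\ell\to\infty$. The limit sequence therefore satisfies (ii) with probability at least $3\beta/2$ for all large $\ell$. Condition (ii) defines an open set, so the same lower bound holds for the limit inferior along our graphs.

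For (iii), we use a forward--backward martingale decomposition of the kind introduced in~\cite{lz}. Put $b_i=\log q_{e_i}$ and $\overline b(x)=\E[b_1\mid x_1=x]$. Apart from one bounded term, $\log\Lambda(\omega)$ is a sum of consecutive terms
\[
b_{2i}-b_{2i-1}=\big(b_{2i}-\overline b(x_{2i})\big)-\big(b_{2i-1}-\overline b(x_{2i})\big).
\]
The first brackets are bounded martingale differences for the walk. The second are bounded martingale differences for its reversal, which has the same distribution. By Azuma's inequality and a union bound over segments, (iii) fails with probability $O(\ell^2e^{-c_3\ell})$, where $c_3>0$ depends only on $K$ and $\gamma$. This is below $\beta/2$ for large $\ell$, and the claim follows.

\medskip\noindent\textbf{Applying the lemma to paths.}
Fix a large $\ell$. Both goodness and $\nu$ are invariant under reversal. Let $\mathcal S$ contain one orientation of every good path, so that $\nu(\mathcal S)\ge\beta/2-o(1)$. Set
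\[
t=e^{-2\delta\ell},\qquad z_\pi=t\,y(\pi),\qquad \eta^2=p\,e^{-\gamma\ell}.
\]
By~\eqref{eq:y}, $z_\pi\le e^{-\gamma\ell-3\delta\ell/2}$. For small $p$, we also have
\[
w(\pi)\ge\eta^2(1-p)^\ell\Lambda(\pi)/p\ge\tfrac12e^{-\gamma\ell-\delta\ell}.
\]
Lemma~\ref{l:switch} therefore applies when $\ell$ is large. A path is present with probability $(1-o(1))P(\pi)$, so the first sum in the lemma is at least $tm(\beta/2-o(1))$.

In the second sum, pairs whose union contains a cycle contribute $o(N\sqrt p)$, by~\eqref{eq:cyclic} and $z_\pi\le1$. If the union is a tree, the two paths intersect in a single subpath $\omega$. When both are present, $\omega$ contains the active edge at each of its vertices, so it is a segment of both. Hence
\[
\P(\pi,\pi'\text{ present})\le P(\pi)P(\pi')/P(\omega).
\]
By stationarity and reversibility, the walks that contain $\omega$ or its reversal as a segment have total $\nu$-probability at most $2\ell\,\nu(\omega)$. Moreover, $y(\omega)\le e^{3\delta\ell/2}$ for every segment of a good path. These pairs thus contribute at most
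\[
t^2m^2\sum_\omega\frac{(2\ell\,\nu(\omega))^2}{P(\omega)}=4\ell^2t^2m\sum_\omega\nu(\omega)\,y(\omega)\le4\ell^3t^2m\,e^{3\delta\ell/2}.
\]
The sums run over segments of good paths. There are $\ell$ possible lengths, each of total $\nu$-probability at most one.

Since $t=e^{-2\gamma\ell/5}$ and $m\ge N\sqrt p/K^2$, we conclude for large $\ell$ that
\[
\frac{H(\xi\mid Z)}{N\sqrt p}\ \ge\ \frac{e^{-2\gamma\ell/5}}{K^2}\Big(\frac\beta2-4\ell^3e^{-\delta\ell/2}\Big)-2e^{-\gamma\ell/2}-o(1).
\]
For a sufficiently large fixed $\ell$, the right side is bounded below by a positive constant. This contradicts~\eqref{eq:contra} and proves Proposition~\ref{p:graph}.\qed

\subsection{Lower bounds for all double-pooling designs}\label{s:lower}
Suppose that Theorem~\ref{t:lower} fails. Then there is a sequence of instances with $p\to0$, $T\le(2-\eps)\rho n\sqrt p$ and $\Err\to0$. By averaging, we may take the designs and decoders to be deterministic. If $T=0$ then $\Err\ge1$, so eventually $T\ge1$, and hence $n\to\infty$. Write $X$ for the vector of infection statuses, $\widehat X$ for its estimate, and $Y$ for the vector of scores.

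\medskip\noindent\textbf{Almost everyone is in exactly two pools.}
Call two individuals \emph{twins} if they lie in the same pools under the same settings. Given that exactly one of two twins is infected, the scores carry no information about which one. Every decoder then makes one error on the pair in expectation. Each pair in a collection of disjoint twin pairs thus causes at least $2p(1-p)$ expected errors, so only $o(n)$ individuals have a twin.

Among the others, at most $JT+1=o(n)$ lie in fewer than two pools. Since there are at most $2n$ transfers, only $o(n)$ individuals lie in more than two.

\medskip\noindent\textbf{Almost no one is in a very large pool.}
Put $L=\log(1/p)$. Fano's inequality for each individual and the concavity of $h$ give $H(X\mid Y)\le n\,h(p\Err)=o(pnL)$. Hence $H(Y)\ge(1-o(1))pnL$.

A nonempty pool of size $n_v$ is positive with probability at most $pn_v$. The entropy of its score is therefore at most
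\[
pn_v\Big(\log^+\frac1{pn_v}+1+\log(d+1)\Big).
\]
The term $\log^+(1/(pn_v))$ is always at most $L/2+1/(n_v\sqrt p)$. It is at most $L/3$ if $n_v>p^{-2/3}$. Let $n_*$ be the total size of the pools with $n_v>p^{-2/3}$. Summing over pools gives
\[
H(Y)\le pnL-pn_*L/6+O(pn)+T\sqrt p .
\]
Since $T\sqrt p\le2pn$, it follows that $n_*=o(n)$.

Let $E$ be the set of individuals who have no twin and lie in exactly two pools, both of size at most $p^{-2/3}$. We have shown that $|E|=(1-o(1))n$.

\medskip\noindent\textbf{Constructing the graph.}
Choose a constant $K_0$ so large that $\Delta_0=\lfloor K_0/\sqrt p\rfloor$ satisfies $2n/\Delta_0\le(\eps/4)\rho n\sqrt p$. Split the members of $E$ in each pool into as few \emph{cells} of size at most $\Delta_0$ as possible. The number $N_0$ of cells satisfies
\begin{equation}\label{eq:cells}
2|E|/\Delta_0\le N_0\le T+2n/\Delta_0\le(2-3\eps/4)\rho n\sqrt p .
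\end{equation}
At most $J^2$ individuals share any given pair of cells.

The vertices of $G$ are the pairs $(u,a)$, where $u$ is a cell and $a\in\{1,\dots,d\}$. Consider an individual of $E$ with cells $u,v$ and settings $j,k$. For each $(a,b)$ with $Q_{jk}(a,b)>0$, add an edge of weight $Q_{jk}(a,b)$ between $(u,a)$ and $(v,b)$.

If this individual is infected, draw two \emph{labels} $a,b$ from $W_j$ and $W_k$, independently given the load, and activate the corresponding edge. We may realize the experiment so that a pool whose only infected member is in $E$ reports that member's label. All other scores are generated with independent auxiliary randomness for each pool. Let $\xi'$ indicate the activated edges, and let $Z'$ be their degree vector.

\medskip\noindent\textbf{The decoder forces the entropy to be small.}
Let $U$ consist of the auxiliary randomness and the statuses and loads outside $E$. It is independent of $\xi'$. Writing $X_E$ for the statuses in $E$, we have
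\begin{equation}\label{eq:three}
H(\xi'\mid Z')=H(\xi'\mid Z',U)\le H(Y\mid Z',U)+H(X_E\mid Z',Y)+H(\xi'\mid X_E,Z').
\end{equation}
We show that each term on the right is $o(pn)$.

For the first term, call a pool \emph{crowded} if it has at least two infected members, at least one of them in $E$. The pair $(Z',U)$ determines which pools are crowded and the scores of all other pools. The expected number of crowded pools is at most $2pn\cdot p^{1/3}$, and each contributes at most $\log d$.

For the second term, let $C_i$ be the event that both cells of $i\in E$ contain an infected individual. This event is determined by $Z'$, and $X_i=0$ outside it. Also $\P(C_i)\le J^2p+(p\Delta_0)^2=O(p)$. Put
\[
B=\sum_{i\in E}\P(C_i)=O(pn),\qquad b=\sum_{i\in E}\P(C_i,\widehat X_i\ne X_i)=o(pn).
\]
Fano's inequality and concavity give
\[
H(X_E\mid Z',Y)\le\sum_{i\in E}\P(C_i)\,h\big(\P(\widehat X_i\ne X_i\mid C_i)\big)\le B\,h(b/B)\le b\log(eB/b)=o(pn).
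\]

For the third term, $(X_E,Z')$ determines the labels of every infected individual who shares no cell with another. The remaining infected individuals number at most $2pn\cdot p\Delta_0=o(pn)$ in expectation, and each contributes at most $2\log d$.

Now let $\xi$ activate the edges of $G$ independently, as in Section~\ref{s:graph}. On the edges belonging to one individual, the distributions of $\xi$ and $\xi'$ differ by $O(p^2)$ in total variation. Coupling them independently for each individual gives $H(\xi-\xi')=O(np^2L)$. Given $\xi-\xi'$, the vectors $\xi$ and $\xi'$ determine each other, and so do $Z$ and $Z'$. Therefore~\eqref{eq:three} yields
\begin{equation}\label{eq:small}
H(\xi\mid Z)\le H(\xi-\xi')+H(\xi'\mid Z')=o(pn).
\end{equation}

\medskip\noindent\textbf{The number of tests forces the entropy to be large.}
By~\eqref{eq:rho} and continuity, there is a strictly positive unit vector $\phi$ with $\phi^\top R_{jk}\phi\ge(1-\eps/4)\rho$ for all $j,k$. Give the vertex $(u,a)$ the weight $\phi(a)$. The squared vertex weights sum to $N_0$, while the left side of~\eqref{eq:super} is at least
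\[
2\sqrt p\,|E|\,(1-\eps/4)\rho=(2-\eps/2-o(1))\rho n\sqrt p .
\]
By~\eqref{eq:cells}, condition~\eqref{eq:super} holds for a fixed $\gamma>0$.

The graph $G$ is loopless, with degrees at most $d\Delta_0$ and multiplicities at most $J^2$. Its edge and vertex weights come from fixed finite sets of positive numbers. Proposition~\ref{p:graph} therefore applies with a fixed $K$. Together with the lower bound in~\eqref{eq:cells}, it gives
\[
H(\xi\mid Z)\ge c\,dN_0\sqrt p=\Omega(pn).
\]
This contradicts~\eqref{eq:small} and completes the proof of Theorem~\ref{t:lower}.\qed

\end{document}
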